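# Optimal Teachers for Randomized Learners with Feedback: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbach and Zeugmann characterized the optimal teachers for randomized learners with feedback, both for memoryless learners and for learners with infinite memory. Their proof rests on the theory of stochastic shortest paths and, for infinite memory, on a long exchange computation. The present paper derives both characterizations from one inequality and a telescoping sum. The inequality says that an example saves less than the round it costs, and it follows by a short induction.

The proof also covers randomized and history-dependent teachers, as well as learners with non-uniform priors. Furthermore, a second short induction gives the bound behind the hardness of approximating the optimal teaching time.

*Key words:* Algorithmic teaching, randomized learners, dynamic programming

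## 1. Introduction

A teacher who sees a student's wrong conjecture has a choice. She may refute it at once, or she may first present a fact that agrees with it but rules out later mistakes. If the student forgets everything, such preparation is wasted. If the student forgets nothing, it might seem a good investment.

In the teaching dimension model of Goldman and Kearns [1] and Shinohara and Miyano [2] this choice does not arise, since the order of the examples is irrelevant. Balbach and Zeugmann [3, 4] introduced a model in which it does. Their learner keeps its hypothesis until it is refuted, and then draws a new one uniformly from the concepts consistent with its memory. The teacher observes the learner and minimizes the expected time until the target is reached.

Related settings have been studied both before and since. Maass [5] considered randomized learners that receive examples from an oblivious source. Chen *et al.* [6] gave a worst-case optimality condition for adaptive teachers, in which all examples have to be compared. Kumar, Chen, and Singla [7] studied teachers that are confined to counterexamples by the protocol.

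The main result of [4] is a characterization of the optimal teachers for memoryless learners (Lemma 5 there) and for learners with infinite memory (Proposition 10 and Lemma 11 there). In both cases a teacher is optimal if and only if it always gives a *counterexample* attaining the minimum in a certain recursion. So preparation never pays. The only earlier proof known to us is that of [4], which takes three steps for infinite memory.

(1) Teaching is cast as a stochastic shortest path problem, and the optimality theorem of Bertsekas and Tsitsiklis [8] is invoked.

(2) A backward induction shows that the order of the memorized examples is irrelevant.

(3) A last consistent example is exchanged with the counterexample following it. The resulting nested sums are expanded and their coefficients estimated.

We go the other way and start from the recursion over counterexamples alone. It then suffices to check that a consistent example lowers its solution by less than one. This statement passes to averages, and so it can serve as its own induction hypothesis. Steps (1) and (2) are not needed, and the computation in (3) is replaced by taking one average.

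The idea of letting two examples change places is due to [4]. The telescoping sum is the standard verification argument of dynamic programming (cf. Puterman [9], and the performance difference lemma of Kakade and Langford [10]). Our contribution is the induction in Lemma 3, which makes this argument applicable directly.

Section 2 recalls the model. Section 3 proves the characterization, using no outside result other than the contraction principle. In Section 4 we recover the hardness of approximation shown in [4].

## 2. Preliminaries

Let $X$ be a finite nonempty learning domain, let $\mathcal C\subseteq\wp(X)$ be a concept class, and let $c^*\in\mathcal C$ be the target. Identifying concepts with their characteristic functions, we put $\mathcal X(c)=\{(x,c(x))\mid x\in X\}$. By an *example* we always mean an element of $\mathcal X(c^*)$.

A *hypothesis* is a concept in $\mathcal C$ or the symbol $\mathit{init}$, where $\mathcal X(\mathit{init})=\emptyset$. An example $z$ is *consistent* with $h$ if $z\in\mathcal X(h)$, and a *counterexample* to $h$ otherwise. Thus $c^*$ is the only hypothesis without a counterexample.

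The *version space* $\mathcal C(\boldsymbol s)$ of a sequence $\boldsymbol s$ of examples is the set of concepts in $\mathcal C$ consistent with all of them. It always contains $c^*$. The *teaching dimension* $\mathrm{TD}(c^*,\mathcal C)$ is the least length of a sequence $\boldsymbol s$ with $\mathcal C(\boldsymbol s)=\{c^*\}$.

### 2.1. The Teaching Model

**The Learner.** Let $\mu\in\{1,\infty\}$. The learner $\mathcal L_\mu$ has a hypothesis $h$, initially $\mathit{init}$, and a memory $\boldsymbol s$, initially empty. The *memoryless* learner $\mathcal L_1$ stores only the latest example, whereas $\mathcal L_\infty$ stores all of them. In each round the learner receives an example $z$ and updates its memory. This turns the version space $V=\mathcal C(\boldsymbol s)$ into

$$
V_z=\begin{cases}\mathcal C(\langle z\rangle), & \text{if } \mu=1;\\ V\cap \mathcal C(\langle z\rangle), & \text{if } \mu=\infty.\end{cases}
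$$

If $z$ is consistent with $h$, the learner keeps $h$. Otherwise it draws its next hypothesis uniformly from $V_z$.

The memory affects the learner only through the version space. Accordingly, a *state* is either the initial pair $(\mathcal C,\mathit{init})$ or a pair $(V,h)$ with $\{c^*,h\}\subseteq V\subseteq\mathcal C$. There are finitely many states.

**The Teacher.** A teacher chooses each example depending on the entire past, possibly at random. It is *stationary* if it is a function $T(\boldsymbol s,h)$ of the current memory and hypothesis. These are the teachers with feedback of [4]. A teacher *without feedback* is a function of the round number alone.

**Definition 1.** Let $\tau\le\infty$ be the number of rounds until the hypothesis is $c^*$. A teacher is *optimal from* a given starting point if it minimizes the *expected teaching time* $\mathbb E[\tau]$ from there. For the initial state, $E^+_\mu(c^*,\mathcal C)$ and $E^-_\mu(c^*,\mathcal C)$ denote the infimum of $\mathbb E[\tau]$ over the stationary teachers and over the teachers without feedback, respectively.

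## 3. Teaching with Feedback

### 3.1. The Optimality Criterion

For a real function $H$ on the states, let

$$
A(V)=\frac1{|V|}\sum_{g\in V}H(V,g)
$$

be its average over a version space. Consider the equations

$$
H(V,c^*)=0,\qquad H(V,h)=1+\min_{z\in\mathcal X(c^*)\setminus\mathcal X(h)}A(V_z)\quad\text{for } h\ne c^*. \tag{1}
$$

Every average gives weight at least $1/|\mathcal C|$ to $c^*$. Hence, on the functions vanishing at all states $(V,c^*)$, the right-hand side is a contraction in the maximum norm, with factor $1-1/|\mathcal C|$. So (1) has exactly one solution, and from now on $H$ denotes it. For $h\neq c^*$, let $\mathrm{Opt}(V,h)$ be the set of counterexamples attaining the minimum in (1).

**Theorem 1.** *Let $\mu\in\{1,\infty\}$.*

(a) *From every state $q$ the least expected teaching time is $H(q)$, and a stationary teacher attains it. In particular, $E^+_\mu(c^*,\mathcal C)=H(\mathcal C,\mathit{init})$.*

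(b) *A teacher is optimal from $q$ if and only if, with probability one, every example it gives before the target is reached belongs to $\mathrm{Opt}(V,h)$, where $(V,h)$ is the current state.*

(c) *A stationary teacher $T$ is optimal from all memories and hypotheses simultaneously if and only if $T(\boldsymbol s,h)\in\mathrm{Opt}(\mathcal C(\boldsymbol s),h)$ whenever $(\mathcal C(\boldsymbol s),h)$ is a state with $h\ne c^*$.*

Assertions (a) and (c) are the characterization of [4], where optimality likewise refers to all starting points at once (cf. [4, Lemma 4]). Assertion (b) also settles optimality from the initial state alone.

We first reduce the theorem to one inequality.

**Lemma 2.** *Suppose that for every state $(V,h)$ and every example $z$ consistent with $h$,*

$$
H(V,h)<1+H(V_z,h). \tag{2}
$$

*Then Theorem 1 holds.*

**Proof.** Fix a teacher, and let $q=q_0,q_1,\dots$ be the states visited. For $t\ge\tau$ put $\Delta_t=0$. For $t<\tau$, let $z$ be the example given in $q_t=(V,h)$, and put

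$$
\Delta_t=\begin{cases}1+A(V_z)-H(V,h), & \text{if } z\notin\mathcal X(h);\\ 1+H(V_z,h)-H(V,h), & \text{if } z\in\mathcal X(h).\end{cases}
$$

By (1) and (2), this number is nonnegative, and it vanishes exactly if $z\in\mathrm{Opt}(V,h)$.

In both cases the middle term is the conditional expectation of $H(q_{t+1})$. Moreover, the target is never left, and $H$ vanishes there. Therefore

$$
\Pr[\tau>t]=\mathbb E[H(q_t)]-\mathbb E[H(q_{t+1})]+\mathbb E[\Delta_t].
$$

If $\Pr[\tau=\infty]>0$, then $\mathbb E[\tau]=\infty$. Otherwise $\mathbb E[H(q_t)]\to0$, since $H$ is bounded, and summing over $t\ge 0$ yields

$$
\mathbb E[\tau]=H(q)+\sum_{t\ge0}\mathbb E[\Delta_t]. \tag{3}
$$

Thus every teacher has $\mathbb E[\tau]\ge H(q)$, and equality forces the condition in (b).

Conversely, a teacher satisfying this condition gives only counterexamples until it succeeds. Each of them leads to $c^*$ with probability at least $1/|\mathcal C|$. So $\tau$ is finite with probability one, and (3) gives $\mathbb E[\tau]=H(q)$. Fixing an element of each set $\mathrm{Opt}(V,h)$ defines a stationary teacher of this kind. This proves (a) and (b).

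Assertion (c) is (b) applied to every starting point, where for necessity it suffices to look at the first example. □

It remains to verify (2) for the two learners.

### 3.2. Memoryless Learners

For $\mu=1$ the set $V_z$ does not depend on $V$. By (1), neither does $H(V,h)$. Hence $H(V,h)=H(V_z,h)$, and (2) holds.

Dropping the argument $V$ turns (1) into the equations of [4, Lemma 5], and Assertions (a) and (c) into that lemma.

### 3.3. Learners with Infinite Memory

Now a consistent example is remembered, and it may well lower $H$. However, examples commute, that is, $(V_z)_y=(V_y)_z$.

**Lemma 3.** *Inequality* (2) *holds for $\mu=\infty$.*

**Proof.** We use induction on $|V|$. For $h=c^*$, and so in particular for $|V|=1$, the inequality reads $0<1$.

Let $h\ne c^*$. Choose $y\in\mathrm{Opt}(V_z,h)$ and put $W=V_y$. Since $y$ is a counterexample to $h$ and $(V_z)_y=W_z$, Equation (1) gives

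$$
H(V,h)\le1+A(W)\qquad\text{and}\qquad H(V_z,h)=1+A(W_z).
$$

So it suffices to show $A(W)<1+A(W_z)$. We have

$$
\begin{aligned}
H(W,g)&\le 1+A(W_z) &&\text{for } g\in W\setminus W_z,\\
H(W,g)&<1+H(W_z,g) &&\text{for } g\in W_z.
\end{aligned}
$$

The first line holds by (1), because $z$ is a counterexample to $g$. The second is the induction hypothesis, which applies because $W\subseteq V\setminus\{h\}$.

Now average over $g\in W$. By the definition of $A(W_z)$, the right-hand sides average to $1+A(W_z)$. The resulting inequality is strict, since $W_z$ contains $c^*$. □

This completes the proof of Theorem 1.

To compare with [4, Lemma 11], note that (1) is written there with memories $\boldsymbol s$ in place of version spaces. A counterexample to $h\in\mathcal C(\boldsymbol s)$ shrinks the version space. By induction on $|\mathcal C(\boldsymbol s)|$, treating $\mathit{init}$ last, the solution of those equations is therefore $H(\mathcal C(\boldsymbol s),h)$. So Assertions (a) and (c) give that lemma. They also give [4, Proposition 10], since $\mathrm{Opt}(V,h)$ contains only counterexamples.

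## 4. Approximating the Optimal Teaching Time

In this section $\mu=\infty$. The recursion (1) directly yields the comparison with the teaching dimension that underlies the hardness results of [4] (cf. Lemma 12 there).

**Lemma 4.** *Let $|\mathcal C|\ge2$ and $k=\mathrm{TD}(c^*,\mathcal C)$. Then*

$$
\frac{k+1}2\le E^+_\infty(c^*,\mathcal C)\le E^-_\infty(c^*,\mathcal C)\le k.
$$

**Proof.** The last inequality is obtained by presenting $k$ examples that single out $c^*$. The middle one follows from Theorem 1(a).

For the first, put $d(V)=\mathrm{TD}(c^*,V)$. Then $d(V_z)\ge d(V)-1$. Also $d(V)\le|V|-1$, since one example per wrong concept suffices. We show $A(V)\ge d(V)/2$ by induction on $|V|$. Every counterexample to $h\in V\setminus\{c^*\}$ shrinks $V$, so (1) and the induction hypothesis give

$$
H(V,h)\ge1+\frac{d(V)-1}2=\frac{d(V)+1}2 .
$$

Consequently,

$$
A(V)\ge\Bigl(1-\frac1{|V|}\Bigr)\frac{d(V)+1}2\ge\frac{d(V)}2 ,
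$$

which also covers $|V|=1$. One more application of (1) gives $H(\mathcal C,\mathit{init})\ge(k+1)/2$. □

From here on we follow [4]. We use the usual reduction from set cover [1, 2] and the same theorem of Feige, in the gap form established by his proof [11, Theorem 4.4].

**Theorem 5 (Feige).** *Let $0<\epsilon<1$ and $L\in\mathcal{NP}$. A word $w$ of length $n$ can be transformed in deterministic time $n^{O(\log\log n)}$ into a positive integer $Q$ and finite sets $U_1,\dots,U_m$ with union $U$ such that the following holds. The least number of these sets that cover $U$ is at most $Q$ if $w\in L$, and exceeds $(1-\epsilon)Q\ln|U|$ if $w\notin L$.*

The next theorem contains Theorems 15 and 16 of [4]. Concept classes are given as binary matrices.

**Theorem 6.** *Let $0<\epsilon<1$, let $E$ stand for $E^+_\infty(c^*,\mathcal C)$ or for $E^-_\infty(c^*,\mathcal C)$, and put $\rho=\frac12\sqrt{(1-\epsilon)\ln(|\mathcal C|-1)}$. Suppose that a polynomial time algorithm computes, for all sufficiently large classes and all targets, a rational number $a$ with $E/\rho\le a\le\rho E$. Then $\mathcal{NP}\subseteq\mathit{DTime}(n^{O(\log\log n)})$. The same holds for the guarantee $E\le a\le2\rho^2E$.*

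**Proof.** Let $L\in\mathcal{NP}$, and apply Theorem 5 with $\epsilon/2$. Instances with bounded $|U|$ can be solved by exhaustive search, so let $|U|$ be large. Take as learning domain the disjoint union of $\{1,\dots,m\}$ and $U$. Let $\mathcal C$ consist of $c^*=\emptyset$ and the $|U|$ distinct concepts

$$
c_u=\{u\}\cup\{i\mid u\in U_i\},\qquad u\in U .
$$

The example $(i,0)$ refutes exactly the $c_u$ with $u\in U_i$. The example $(u,0)$ refutes only $c_u$ and can be replaced by one of the former kind. Hence $\mathrm{TD}(c^*,\mathcal C)$ is the least size of a cover.

Put $\gamma=(1-\epsilon/2)/(1-\epsilon)>1$. By Lemma 4, $w\in L$ implies $E\le Q$, and $w\notin L$ implies $E>2\gamma\rho^2Q$. Under the first guarantee these two cases give $a\le\rho Q$ and $a>2\gamma\rho Q$. Under the second they give $a\le2\rho^2Q$ and $a>2\gamma\rho^2Q$. Either way the cases are a constant factor apart, so computing $a$ decides $L$ in time $n^{O(\log\log n)}$. □

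## 5. Conclusions and Future Work

We have obtained both characterizations of optimal teachers with feedback from Inequality (2). It is immediate for memoryless learners and takes one averaging step for learners with infinite memory.

Balbach and Zeugmann [4, Section 6] suggest studying learners that draw their hypotheses according to a prior distribution. Theorem 1 holds for them, too. Given a strictly positive distribution $P$ on $\mathcal C$, let the learner draw from $P$ conditioned on $V_z$, and let $A(V)$ be the average with respect to $P$ conditioned on $V$. Then the proofs in Section 3 remain valid word for word, with $P(c^*)$ in place of $1/|\mathcal C|$.

Like the characterizations in [4], ours does not address memory sizes $1<\mu<\infty$. There a new example displaces an old one, so the updates do not commute and Lemma 3 does not apply. It would be interesting to know whether an optimal teacher for such learners can still do without consistent examples.

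## References

[1] S. A. Goldman, M. J. Kearns, On the complexity of teaching, J. Comput. Syst. Sci. 50 (1) (1995) 20–31.

[2] A. Shinohara, S. Miyano, Teachability in computational learning, New Generation Computing 8 (4) (1991) 337–348.

[3] F. J. Balbach, T. Zeugmann, Teaching randomized learners, in: Learning Theory, COLT 2006, Vol. 4005 of Lecture Notes in Artificial Intelligence, Springer, 2006, pp. 229–243.

[4] F. J. Balbach, T. Zeugmann, Teaching randomized learners with feedback, Inform. Comput. 209 (3) (2011) 296–319.

[5] W. Maass, On-line learning with an oblivious environment and the power of randomization, in: Proc. 4th Annual Workshop on Computational Learning Theory, 1991.

[6] Y. Chen, A. Singla, O. Mac Aodha, P. Perona, Y. Yue, Understanding the role of adaptivity in machine teaching: The case of version space learners, in: Advances in Neural Information Processing Systems 31, 2018. arXiv:1802.05190.

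[7] A. Kumar, Y. Chen, A. Singla, Teaching via best-case counterexamples in the learning-with-equivalence-queries paradigm, in: Advances in Neural Information Processing Systems 34, 2021.

[8] D. P. Bertsekas, J. N. Tsitsiklis, An analysis of stochastic shortest path problems, Mathematics of Operations Research 16 (3) (1991) 580–595.

[9] M. L. Puterman, Markov Decision Processes: Discrete Stochastic Dynamic Programming, John Wiley & Sons, 1994.

[10] S. Kakade, J. Langford, Approximately optimal approximate reinforcement learning, in: Proc. 19th International Conference on Machine Learning, 2002, pp. 267–274.

[11] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (4) (1998) 634–652.
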